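# On the trade-off between matrix cuts and Gomory-Chvátal cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The integer hull of a polytope in $[0,1]^n$ can be reached by $n$ rounds of the semi-definite operator of Lovász and Schrijver, or by $O(n^2)$ rounds of Gomory-Chvátal cuts. We ask how many rounds of the first kind can be saved by using $g$ rounds of the second kind. The argument of Cook and Dash (2001) limits the worst-case saving to $g$. We show that it is $\Theta(\sqrt g)$ whenever $n\ln^2 n\le g\le n^2$. For the lower bound we give a probabilistic construction of a single polytope on which $g$ Gomory-Chvátal rounds and $h$ semi-definite rounds, applied in any order, reach the integer hull only if $h\ge n-O(\sqrt g+\sqrt n\ln n)$. In particular, $(1-o(1))n$ semi-definite rounds can be necessary even when each of them is preceded by $o(n)$ Gomory-Chvátal rounds, and the condition $o(n)$ cannot be relaxed.

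**Key words.** Matrix cuts, Chvátal rank, semi-definite programming, integer hull, subset sums.

Two general procedures turn a linear relaxation of a 0-1 program into the convex hull of its solutions: the rounding procedure of Gomory (1958) and Chvátal (1973), and the lifting procedure of Lovász and Schrijver (1991). The worst case of each is understood. For polytopes in $[0,1]^n$, the semi-definite version of the lifting procedure terminates after $n$ rounds, and examples of Cook and Dash (2001) and Goemans and Tunçel (2001) need all of them. For rounding, Eisenbrand and Schulz (2003) proved an upper bound of $O(n^2\log n)$ rounds, Rothvoß and Sanità (2017) proved a lower bound of $\Omega(n^2)$, and Del Pia (2026) recently closed the gap with an upper bound of $O(n^2)$.

A polytope that is extremal for one procedure can be trivial for the other. The first example of Cook and Dash is solved by one round of Gomory-Chvátal cuts. The example of Rothvoß and Sanità has a single fractional vertex, in the interior of the cube, and is solved by one round of lifting. Cook and Dash therefore considered the two procedures together. Their argument shows that, on a certain polytope without 0-1 points, $g$ Gomory-Chvátal rounds and $h$ semi-definite rounds succeed only if $h\ge n-g$. Examples of this kind have since been analyzed for stronger operators; see Au and Tunçel (2018) and Dash and Dubey (2021). However, a polytope in the cube without 0-1 points has Chvátal rank at most $n$ (Bockmayr, Eisenbrand, Hartmann and Schulz (1999)), so no such example says anything once $g\ge n$. This leaves open the possibility that a linear number of Gomory-Chvátal rounds always saves a constant fraction of the semi-definite rounds.

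We show that a quadratic number is needed for that purpose. For every $n\ge 2$ there is a polytope on which $g$ Gomory-Chvátal rounds and $h$ semi-definite rounds, in any order, succeed only if
$$h\ \ge\ n-C(\sqrt g+\sqrt n\ln n),$$
where $C$ is an absolute constant. Del Pia's theorem easily implies that $g$ Gomory-Chvátal rounds followed by $n-\Omega(\sqrt g)$ semi-definite rounds always suffice. The worst-case saving is thus $\Theta(\sqrt g)$ for $n\ln^2n\le g\le n^2$. The order of the rounds matters in this upper bound: we also show that $n-1$ semi-definite rounds can leave a set of Chvátal rank $\Omega(n^2)$. Our polytopes are random and are defined by exponentially many inequalities, and we make no effort to optimize constants.

The inequality that is hard to derive is a covering inequality $a^Tx\ge k$, with random weights close to 1 and with $k$ of order $\sqrt g+\sqrt n\ln n$. Our treatment of a Gomory-Chvátal round follows Rothvoß and Sanità, who measure progress along a line segment and relate it to simultaneous Diophantine approximation of a random normal vector. Our treatment of a semi-definite round extends the matrix used for the first example of Cook and Dash. Combining the two raises a new difficulty. The semi-definite rounds take us through all coordinate faces of the cube, including those on which the weights are far from typical. By the time they reach dimension $d$, they have also reduced the violation by a factor of order $(k/d)^k$, up to $2^{O(k)}$. We must therefore show that the subset sums of *every* $d$ weights are dense at this scale, which is essentially the finest that counting allows.

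Section 1 contains the definitions and the upper bound. In Section 2 we establish the required properties of random weights, and in Section 3 we use them to bound the effect of one round of each operator. The lower bounds are proved in Section 4. For background on polyhedra and Chvátal rank we refer to Schrijver (1986).

## 1 The operators and an upper bound

Let $Q_n=[0,1]^n$ and $[n]=\{1,\dots,n\}$. We write $e_i$ for the $i$th unit vector, $\mathbf 1_S$ for the incidence vector of $S\subseteq[n]$, and $a(S)$ for $\sum_{i\in S}a_i$. The facets of $Q_n$ are $F_i^0$ and $F_i^1$, given by $x_i=0$ and $x_i=1$.

Let $K\subseteq Q_n$ be compact and convex, and let $K_I$ be the convex hull of its 0-1 points. The *Gomory-Chvátal closure* $K'$ consists of the points $x\in K$ such that
$$c^Tx\ \ge\ \lceil \min\{c^Ty:y\in K\}\rceil\quad\text{for all } c\in Z^n .$$
Its $g$-fold iterate is denoted by $K^{(g)}$. The *Chvátal rank* of $K$ is the least $g$ with $K^{(g)}=K_I$.

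A point $x$ belongs to $N_+(K)$ if there is a symmetric $n\times n$ matrix $M$ with diagonal $x$ such that
$$M-xx^T\succeq0,\qquad Me_i\in x_iK,\qquad x-Me_i\in(1-x_i)K\qquad(i\in[n]).\tag{1}$$
This is the semi-definite operator of Lovász and Schrijver, written without the homogenizing coordinate. It satisfies
$$N_+(K)\ \subseteq\ N_0(K):=\bigcap_i conv\big((K\cap F_i^0)\cup(K\cap F_i^1)\big)\ \subseteq\ K .$$
All three operators are monotone, produce compact convex sets, and retain the 0-1 points of $K$. They also commute with *flipping*, the substitution of $1-x_i$ for $x_i$ on a set of coordinates.

A *$(g,h)$-schedule* is a composition, in any order, of $g$ Gomory-Chvátal closures and $h$ applications of $N_+$. It *solves* $P$ if it maps $P$ to $P_I$. Let $h(n,g)$ be the least $h$ such that every rational polytope in $Q_n$ is solved by some $(g,h)$-schedule; the schedule may depend on the polytope. The results quoted above give $n-g\le h(n,g)\le n$.

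We use the following theorem of Del Pia (2026) for upper bounds only.

**Theorem 1.1** *There is an absolute constant $\gamma\ge1$ such that every rational polytope in $Q_d$ has Chvátal rank at most $\gamma d^2$.* □

**Proposition 1.2** *Let $P\subseteq Q_n$ be a rational polytope and let $d=\min\{n,\lfloor\sqrt{g/\gamma}\rfloor\}$. Then $N_0^{n-d}(P^{(g)})=P_I$. In particular, $h(n,g)\le n-d$.*

Proof: For rational polytopes, the Gomory-Chvátal closure commutes with taking faces (see Schrijver (1986)). Hence Theorem 1.1 gives $P^{(g)}\cap F\subseteq P_I$ for every $d$-dimensional face $F$ of $Q_n$.

Suppose that $K\cap F\subseteq P_I$ for all faces $F$ of dimension $j$. Let $G$ be a face of dimension $j+1$, and let $i$ be a coordinate that is not constant on $G$. A point of $N_0(K)\cap G$ is a convex combination of points of $K\cap F_i^0$ and $K\cap F_i^1$. Those with positive weight lie in $G$, since $G$ is a face, and so they lie in $P_I$. The result follows by induction. □

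Our examples have the following form. For $W\subseteq\{0,1\}^n$, let
$$P(W)=\{x\in Q_n:\ \|x-v\|_1\ge\tfrac12\ \text{ for all }v\in\{0,1\}^n\setminus W\}.\tag{2}$$
The function $\|x-v\|_1$ is affine on $Q_n$, so $P(W)$ is a rational polytope, and its set of 0-1 points is $W$. The polytope $P(\emptyset)$ was introduced by Chvátal, Cook and Hartmann (1989), and it is the second example of Cook and Dash. Thus our examples are obtained from theirs by deleting inequalities.

## 2 Random weights

From now on $s_0$, $C_0$ and $n_0$ are absolute constants, chosen sufficiently large in this order. We assume that $n\ge n_0$, and that $k$ is an integer with
$$\sqrt n\,\ln n\ \le\ k\ \le\ n/C_0.\tag{3}$$
Put $\varepsilon=1/\ln n\le1/100$, and let $a_1,\dots,a_n$ be independent and uniform in $[1,1+\varepsilon]$. "With high probability" means with probability tending to 1 as $n\to\infty$, uniformly in $k$. For a real number $y$, let $\|y\|$ be its distance from the nearest integer. For $H\subseteq R$, let $|H|$ be its Lebesgue measure.

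The first lemma says that a set of weights can be close to an arithmetic progression at only a few scales.

**Lemma 2.1** *With high probability the following holds for every $S\subseteq[n]$ with $|S|\ge k$. The numbers $\lambda$ satisfying*
$$\tfrac14\le\lambda\le2^{|S|/16},\qquad \sum_{i\in S}\|\lambda a_i\|\le |S|/250\tag{4}$$
*can be covered by at most $20\ln n$ intervals of the form $[\mu,n\mu]$.*

Proof: Let $r=\lceil8\log_2n\rceil$, and suppose the statement fails for a set $S$ of size $d$. Two intervals cover $[1/4,n]$. A greedy choice therefore gives solutions $\lambda_1,\dots,\lambda_r$ of (4) with $\lambda_1\ge n$ and $\lambda_{j+1}\ge n\lambda_j$. By two applications of Markov's inequality, at least $d/2$ indices $i$ satisfy $\|\lambda_ja_i\|\le4/250$ for at least $r/2$ values of $j$.

Round each $\lambda_j$ to the nearest multiple of $1/250$. Then $\lambda_1\ge n$, consecutive ratios are at least $n/2$, and at least $d/2$ indices $i$ satisfy
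$$\|\lambda_ja_i\|\le1/50\quad\text{for at least } r/2\text{ values of }j.\tag{5}$$
There are at most $2^{dr/8}$ rounded tuples. Fix one of them.

The set $\{y:\|\lambda y\|\le1/50\}$ consists of intervals of length $1/(25\lambda)$ whose centers are $1/\lambda$ apart. An interval of length $L\ge4/\lambda$ meets at most $L\lambda+2\le 3L\lambda/2$ of these, and their total length is less than $L/16$. Start with $[1,1+\varepsilon]$ and apply this observation to any $q$ of the $\lambda_j$, in increasing order. It shows that $a_i$ satisfies the corresponding $q$ conditions with probability at most $16^{-q}$. Hence (5) has probability at most $2^r16^{-r/2}=2^{-r}$, independently for each $i$. The probability of failure for some set of size $d$ is thus at most
$$2^{dr/8}(n2^{-r})^{d/2}\le n^{-5d/2},$$
and we sum over $d\ge k$. □

We turn to subset sums. Lueker (1998) showed that the subset sums of a random sequence are exponentially dense, by following the measure of their neighborhood as terms are added. We need such a statement for all subsequences at once, with a sharp exponent. To obtain it we combine his approach with a greedy choice of translates, a method that goes back to Erdős and Heilbronn (1964); see Conlon, Fox and Pham (2021) for a recent use. The next lemma, proved by a calculation of large-sieve type, supplies the translates.

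Call an integer $s$ *admissible* if $s\ge s_0$ and $4sk\le n$, and put
$$J=J(s)=\lceil10^5n/(\varepsilon sk)\rceil .$$
Note that $J\le n$.

**Lemma 2.2** *With high probability the following holds for every admissible $s$. Let $T\subseteq[n]$ have at least $sk/2$ elements, and let $H\subseteq R$ be a union of at most $s^k$ bounded intervals with $|H|\ge n^{-11}$. Then some $i\in T$ satisfies*
$$|(H+a_i)\setminus H|\ \ge\ \min\{|H|/J,\ 4/5\}.$$

Proof: Let $\varphi(y)=J^{-2}\big|\sum_{j=0}^{J-1}\exp(2\pi\sqrt{-1}\,jy)\big|^2$. This function is even, has period 1 and takes values in $[0,1]$. Its integral over a period is $1/J$, and $|\varphi'|\le2\pi J$. For $\lambda\ge1/4$,
$$E\,\varphi(\lambda a_i)\le\frac1\varepsilon\int_1^2\varphi(\lambda y)\,dy\le\frac{\lceil\lambda\rceil}{\varepsilon\lambda J}\le\frac4{\varepsilon J}.$$
So $\sum_{i=1}^n\varphi(\lambda a_i)$ has mean at most $4\cdot10^{-5}sk$. By the Chernoff bound it exceeds $sk/1000$ with probability at most $2^{-sk/1000}$. As a function of $\lambda$, the sum has Lipschitz constant at most $n^3$. Since $n^3s^{3k}2^{-sk/1000}\le2^{-k}$, a union bound over a grid of spacing $n^{-3}$ shows that with high probability, for all admissible $s$,
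$$\sum_{i=1}^n\varphi(\lambda a_i)\le sk/800\qquad\text{whenever }\ \tfrac14\le|\lambda|\le s^{3k}.\tag{6}$$
We deduce the lemma from (6).

Assume first that $y:=|H|/J\le1/16$. Let $f_i$ be the average of the indicator functions of the sets $H+ja_i$, for $0\le j<J$. Let $\hat H$ be the Fourier transform of the indicator function of $H$. By Plancherel's theorem,
$$\int f_i^2=\int|\hat H(\lambda)|^2\varphi(\lambda a_i)\,d\lambda .$$
We split the last integral into three ranges.

- The range $|\lambda|\le1/4$ contributes at most $|H|^2/J$, because $|\hat H|\le|H|$ and $\lambda a_i$ stays within one period.
- The range $|\lambda|>s^{3k}$ contributes at most $s^{-k}\le|H|/400$, because $|\hat H(\lambda)|\le s^k/(\pi|\lambda|)$.
- By (6), the remaining range contributes at most $|H|/400$ on average over $i\in T$.

Hence $\int f_i^2\le|H|(y+1/200)$ for some $i\in T$. Let $\kappa=|(H+a_i)\setminus H|$. The support of $f_i$ has measure at most $|H|+J\kappa$, and $\int f_i=|H|$. The Cauchy-Schwarz inequality gives $y\le(y+\kappa)(y+1/200)$, and therefore $\kappa\ge13y$.

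If $|H|>J/16$, apply this to an initial part $H_0=H\cap(-\infty,b]$ of measure $J/16$. Since $H_0\setminus(H_0+a_i)\subseteq H\setminus(H+a_i)$, and translates have equal measure, we obtain $|(H+a_i)\setminus H|\ge13/16>4/5$. □

**Lemma 2.3** *With high probability the following holds for every admissible $s$, every sequence $i_1,\dots,i_{4sk}$ of distinct indices, and every $\beta\in[k-2,k+4]$. There is a set $U\subseteq\{i_1,\dots,i_{4sk}\}$ such that $\beta\le a(U)\le\beta+(16/s)^k$ and*
$$|U\cap\{i_1,\dots,i_p\}|\ \ge\ \frac p{8s}\qquad(1\le p\le4sk).\tag{7}$$

Proof: Call $U$ *early* if it satisfies (7). Supersets of early sets are early. Put
$$\eta=\tfrac12(16/s)^k,\qquad u=\lceil50J\ln n\rceil,\qquad \ell=\lfloor k-\varepsilon k\rfloor-20u .$$
By (3) we have $u\le2\cdot10^7k/s$, and so $21u\ln s\le k$. Therefore $s^{k-\ell}\le n^{\varepsilon k}s^{21u}\le e^{2k}$, and
$$\eta\,(s/2)^\ell\ \ge\ 8^k/(2e^{2k})\ \ge\ 1.\tag{8}$$
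Let $Z$ be the union of the intervals $[a(U)-\eta,a(U)]$ over all early sets $U\subseteq\{i_1,\dots,i_{3sk}\}$. In the first two steps we show that with high probability, for all $s$ and all sequences,
$$\big|[\beta-2,\beta-1]\setminus Z\big|\le n^{-10}\qquad\text{for all }\beta\in[k-2,k+5].\tag{9}$$

*Step 1: rapid growth.* Start with $X=[a_{i_1}-\eta,a_{i_1}]$ and $Y=\emptyset$, and examine $i_2,i_3,\dots$ in turn. *Accept* the index $i$ if $|(X+a_i)\cap Y|\le|X|/2$, and in that case replace $Y$ by $Y\cup(X+a_i)$. Stop as soon as $|Y|\ge n^{-10}$. If $s$ indices have been accepted in the current stage and we have not stopped, the stage is *complete*; we then set $X:=Y$ and $Y:=\emptyset$, and begin a new stage.

Fix $s$ and the sequence. Given the weights examined earlier, the expected value of $|(X+a_i)\cap Y|$ is at most $|X||Y|/\varepsilon$. So the conditional probability of a rejection is at most $2n^{-10}/\varepsilon\le n^{-9}$. Consider the event that for some $s$, some sequence and some $p$, more than half of the first $p$ examined indices are rejected. Only the first $p+1$ terms of the sequence matter, so this event has probability at most
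$$n\sum_{p\ge1}n^{p+1}2^pn^{-9(p+1)/2}=o(1).$$
Assume that it does not occur.

A complete stage multiplies $|X|$ by a factor between $s/2$ and $s$. By (8) the procedure stops within $\ell$ stages, so it uses only indices among $i_1,\dots,i_{2sk}$. If $q$ stages were completed, then
$$n^{-10}\le\eta s^{q+1}\le s^{q+1-3k/4},$$
and hence $q\ge k/2$.

The final set $Y$ is a union of at most $s^\ell$ intervals $[a(U)-\eta,a(U)]$, where $U$ consists of $i_1$ and one index from each stage. For $j\le q$, stage $j$ ends no later than $i_{2sj+1}$. So for $p\le 4sk$, the number of elements of $U$ among $i_1,\dots,i_p$ is at least
$$1+\min\Big\{\Big\lfloor\frac{p-1}{2s}\Big\rfloor,\,q\Big\}\ \ge\ \min\Big\{\frac p{2s},\frac k2\Big\}\ \ge\ \frac p{8s}.$$
Thus these sets $U$ are early. Finally, $Y\subseteq[0,k-19u]$, since $(\ell+1)(1+\varepsilon)\le k-19u$. We can therefore choose $w\in[0,k-19u]$ such that $B=Y\cap[w,w+1]$ has measure at least $n^{-11}$.

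*Step 2: filling an interval.* Assume the conclusion of Lemma 2.2. A *move* replaces $B$ by $B\cup(B+a_i)$, where $i$ is an unused index among $i_{2sk+1},\dots,i_{3sk}$. This keeps $B\subseteq Z$. We make at most $17u$ moves, so more than $sk/2$ of these indices remain unused. Moreover, $B$ and its complement in any interval consist of at most $s^\ell2^{17u}+1\le s^k$ intervals. Lemma 2.2 is thus available throughout.

For the first $11u$ moves, choose $i$ by applying the lemma to $H=B$. Since $(1+1/J)^u\ge n^{34}$, we have $|B|\ge4J/5$ after $u$ moves, and each later move adds at least $4/5$. We end with $|B|\ge8u$ and $B\subseteq I:=[w,w+12u]$.

Now let $H=I\setminus B$, so that $|H|\le4u$. While $|H|>n^{-10}$, choose $i$ by applying the lemma to $H$, make the move, and replace $I$ by $I\cap(I+a_i)$. The new set $I\setminus B$ is $H\cap(H+a_i)$. Hence each move either decreases $|H|$ by at least $4/5$, or multiplies it by at most $1-1/J$. The first can happen at most $5u$ times. The second can happen at most $u$ times, because $(1-1/J)^u\le n^{-50}$.

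At the end $|I\setminus B|\le n^{-10}$, the length of $I$ is at least $12u-6u(1+\varepsilon)\ge3$, and its right endpoint is at most $k-7u<\beta-1$. Translate $I$ and $B$ by unused weights, one at a time, until this endpoint is at least $\beta-1$. At most $2k$ weights are needed. The translate of $I$ contains $[\beta-2,\beta-1]$, and the translate of $B$ lies in $Z$. This proves (9).

*Step 3: hitting the target.* Fix $s$, the sequence, and a point $\beta$ of a grid of spacing $\eta$ in $[k-2,k+5]$. The set $Z$ does not depend on the weights of the last $sk$ indices. Consider the event that the inequality in (9) holds for $\beta$, and yet $\beta-a_i\notin Z$ for each of these indices. Its probability is at most $(n^{-10}/\varepsilon)^{sk}\le n^{-9sk}$. For each $s$ there are at most $n^{4sk}$ sequences and at most $s^k$ grid points, so with high probability no such event occurs.

Every grid point $\beta$ then has an early set $U$ with $\beta\le a(U)\le\beta+\eta$. For an arbitrary $\beta\in[k-2,k+4]$, use the next grid point. □

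## 3 The effect of a single round

Fix a vector $a\in[1,1+\varepsilon]^n$ satisfying the conclusions of Lemmas 2.1 and 2.3. Let $d_0=C_0k$, where we take $C_0$ to be an integer. For $d_0\le d\le n$, define
$$\eta_d=(1024k/d)^k,\qquad t_d=k+\eta_d,\qquad V_d=\{v\in\{0,1\}^n:\ k\le a^Tv\le k+2\eta_d\}.$$
The sets $V_d$ decrease as $d$ grows, and $k\eta_d\le1$. The integer $s=\lfloor d/(32k)\rfloor$ is admissible, and it satisfies
$$4sk\le d/8,\qquad (16/s)^k\le\eta_d,\qquad 4k/d\le1/(8s).\tag{10}$$
Whenever Lemma 2.3 is used below, it is with this value of $s$.

We first show that well-spread points on the hyperplane $a^Tx=t_d$ are convex combinations of nearly tight 0-1 points. As in Rothvoß and Sanità (2017), the proof sorts the coordinates by the ratio of cost to weight.

**Lemma 3.1** *Let $d_0\le d\le n$, and let $x\ge0$ satisfy $a^Tx=t_d$. Suppose that $x_i\le3k/d$ for all $i$, except possibly for one index $i_0$ with $x_{i_0}=1$. Then $x\in conv(V_d)$.*

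Proof: Given $f\in R^n$, we must find $v\in V_d$ with $f^Tv\le f^Tx$. Let $\tau=t_d-a_{i_0}$ if there is an exceptional index, and let $\tau=t_d$ otherwise. List the other indices as $i_1,i_2,\dots$ so that the ratios $\rho_p=f_{i_p}/a_{i_p}$ are non-decreasing. Put $m=4sk$.

Apply Lemma 2.3 to $i_1,\dots,i_m$, with $\beta=\tau-\eta_d$ if $\rho_m\ge0$ and with $\beta=\tau$ if $\rho_m<0$. Let $v$ be the incidence vector of the resulting set, with $i_0$ added if it exists. Then $v\in V_d$ and $\rho_m\,a^T(v-x)\le0$.

Let $\Delta_p=\sum_{q\le p}a_{i_q}(v_{i_q}-x_{i_q})$. By (10) we have $a_{i_q}x_{i_q}\le1/(8s)$, so (7) gives $\Delta_p\ge0$ for $p\le m$. Summation by parts yields
$$f^T(v-x)=\rho_m\,a^T(v-x)-\sum_{p<m}(\rho_{p+1}-\rho_p)\Delta_p-\sum_{p>m}(\rho_p-\rho_m)a_{i_p}x_{i_p}\ \le\ 0.\qquad\square$$

Let $S\subseteq[n]$ have size $d\ge d_0$. The *depth* of a point $x$ with support $S$ is $t_d-a^Tx$. The point
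$$z(S,D)=\frac{t_d-D}{a(S)}\,\mathbf 1_S\qquad(-1\le D\le1)$$
has depth $D$, and we say that $K$ *reaches depth $D$ on $S$* if it contains this point. By Lemma 3.1, $z(S,0)\in conv(V_d)$. So a convex set that contains $V_d$ and reaches depth $D$ on $S$ also reaches all depths between $0$ and $D$.

A non-negative vector with support $S$ is *flat on $S$* if the ratio of any two of its non-zero coordinates is at most $1+1/k$. Flat points can be exchanged for one another at a small cost in depth. In the next three lemmas, $K\subseteq Q_n$ is compact and convex.

**Lemma 3.2** *Let $|S|=d\ge d_0$. Suppose that $K$ contains $V_d$ and a point $x$ that is flat on $S$ and has depth $D\in(0,1]$. Then $K$ contains every point $y$ that is flat on $S$ and has depth in $[0,(1-4/k)D]$.*

Proof: Let $y$ have depth $\theta D$, and put $w=x+(y-x)/(1-\theta)$. Then $y=\theta x+(1-\theta)w$ and $a^Tw=t_d$.

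Let $p=t_d/a(S)\le(k+1)/d$. On $S$, the coordinates of $x$ and $y$ lie in $[(1-2/k)p,\,(1+1/k)p]$. Since $1-\theta\ge4/k$, we have $|w_i-x_i|\le3p/4$. Hence $0\le w_i\le2p\le3k/d$, and $w\in K$ by Lemma 3.1. □

A semi-definite round costs one dimension, and a factor of about $1-k/d$ in depth.

**Lemma 3.3** *Let $|S|=d>d_0$ and $k\eta_{d-1}\le D\le1$. Suppose that $K$ contains $V_{d-1}$ and reaches depth $D$ on $S\setminus\{i\}$ for every $i\in S$. Then $N_+(K)$ reaches depth $(1-k/d)(1-12/k)D$ on $S$.*

Proof: Write $t=t_d$ and $A=a(S)$, and let
$$\tilde D=\Big(1-\frac{k+3}d\Big)\Big(1-\frac5k\Big)D .$$
Define $x$, with support $S$, by
$$x_i=\omega\,\frac{A-a_i}{t-a_i}=\omega+\omega\,\frac{A-t}{t-a_i}\qquad(i\in S),\tag{11}$$
where $\omega>0$ is chosen so that $x$ has depth $\tilde D$. The numbers $1/(t-a_i)$ are within a factor $1+1/k$ of each other. Hence $x$ is flat on $S$, and $\omega<x_i\le(k+3)/d$ for $i\in S$.

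Let $M$ have diagonal $x$, with $M_{ij}=\omega$ for distinct $i,j\in S$ and with all other entries zero. We verify (1).

The matrix $M$ is positive semi-definite, being the sum of $\omega\mathbf 1_S\mathbf 1_S^T$ and a non-negative diagonal matrix. By (11) we have $Ma=tx$. For any $f\in R^n$, the Cauchy-Schwarz inequality gives
$$t^2(f^Tx)^2=(f^TMa)^2\le(f^TMf)(a^TMa)=(f^TMf)\,t(t-\tilde D).$$
Thus $M-xx^T\succeq0$.

Let $i\in S$. The point $w=Me_i/x_i$ satisfies $w_i=1$ and $a^Tw=t$. Its other non-zero coordinates equal $(t-a_i)/(A-a_i)\le3k/d$. By Lemma 3.1, $w\in conv(V_d)\subseteq K$.

The point $y=(x-Me_i)/(1-x_i)$ has support $S\setminus\{i\}$, on which $y_j$ is proportional to $1/(t-a_j)$. So $y$ is flat on $S\setminus\{i\}$. Its depth is
$$t_{d-1}-a^Ty=\eta_{d-1}-\eta_d+\frac{\tilde D}{1-x_i},$$
which lies between $0$ and $D/k+(1-5/k)D$. By Lemma 3.2, $y\in K$.

It follows also that $x=x_iw+(1-x_i)y\in K$, which is all that (1) requires for indices outside $S$. Hence $x\in N_+(K)$. Applying Lemma 3.2 to $N_+(K)$, we see that this set reaches depth $(1-4/k)\tilde D$ on $S$. Finally, $1-(k+3)/d\ge(1-k/d)(1-3/k)$ because $d\ge2k$, and the lemma follows. □

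A Gomory-Chvátal round costs no dimension, and at most scales it costs very little depth. Call a pair $(S,D)$ *resonant* if there is a number $\lambda$ with
$$\tfrac14\le\lambda\le2^{|S|/32},\qquad \tfrac1n\le\lambda|D|\le n,\qquad\sum_{i\in S}\|\lambda a_i\|\le|S|/500.\tag{12}$$

**Lemma 3.4** *Let $|S|=d\ge d_0$ and $k\eta_d\le|D|\le1$. Suppose that $K$ contains $V_d$ and reaches depth $D$ on $S$. Then $K'$ reaches depth $D/100$ on $S$. If $(S,D)$ is not resonant, then $K'$ reaches depth $(1-2500/k)D$ on $S$.*

Proof: Write $t=t_d$ and $p=t/a(S)$. For $c\in Z^n$, let $c^Tx\ge c_0$ be the corresponding cut, and define
$$\lambda=\frac{c(S)}{a(S)},\qquad b_i=c_i-\lambda a_i\quad(i\in S),\qquad \alpha=\frac k{5d}\sum_{i\in S}|b_i| .$$
Note that $\sum_{i\in S}b_i=0$.

Let $w$ have support $S$, with $w_i=\xi$ if $b_i\ge0$ and $w_i=2\xi$ if $b_i<0$, where $\xi$ is chosen so that $a^Tw=t$. Then $p/2\le\xi\le p$, and so $w\in conv(V_d)$ by Lemma 3.1. Moreover,
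$$c^Tw=\lambda t-\frac\xi2\sum_{i\in S}|b_i|\ \le\ \lambda t-\alpha .$$
The cut is valid for $V_d$, so $c_0\le\lambda t-\alpha$. Since $z(S,D)\in K$, we also have $c_0<\lambda t-\lambda D+1$. Now $c^Tz(S,\theta D)=\lambda t-\theta\lambda D$. Therefore, for $0<\theta<1$, the cut can remove $z(S,\theta D)$ only if
$$\alpha<\theta\lambda D\qquad\text{and}\qquad\lambda D<\frac1{1-\theta}.\tag{13}$$

We claim that
$$\alpha<\lambda D<k/2500\quad\text{implies that }\alpha\ge1/80\text{ and that }(S,D)\text{ is resonant.}\tag{14}$$
Assume the hypothesis of (14). If $|\lambda|<1/4$, then $|b_i|\ge\|\lambda a_i\|\ge|\lambda|$ for all $i\in S$. This gives $\alpha\ge k|\lambda|/5\ge\lambda D$, a contradiction. So $|\lambda|\ge1/4$. In the other direction,
$$|\lambda|\le\frac k{2500|D|}\le\frac1{2500\,\eta_d}\le(d/k)^k\le2^{d/32}.$$

Choose $\beta\in[k,k+4]$ with $\|\lambda\beta\|=1/2$. At least $d/2$ indices $i\in S$ satisfy $|b_i|\le10\alpha/k$. By Lemma 2.3 and (10), some set $U$ of such indices has $\beta\le a(U)\le\beta+\eta_d$. Since $c(U)$ is an integer and $|U|\le2k$,
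$$\tfrac14\ \le\ \tfrac12-|\lambda|\eta_d\ \le\ \|\lambda a(U)\|\ \le\ \sum_{i\in U}|b_i|\ \le\ 20\alpha .$$
Thus $1/80\le\alpha<\lambda D<n$. Also $\sum_{i\in S}\|\lambda a_i\|\le5d\alpha/k<d/500$. So $|\lambda|$ satisfies (12), and (14) is proved.

For $\theta=1-2500/k$, condition (13) implies the hypothesis of (14), so it can hold only if $(S,D)$ is resonant. For $\theta=1/100$, condition (13) implies both the hypothesis of (14) and $\alpha<1/99$, which is impossible. □

## 4 Lower bounds

We now follow the depth through an arbitrary schedule. The notation is that of Section 3.

**Proposition 4.1** *Let $K\subseteq Q_n$ be a compact convex set containing $P(\emptyset)$ and $V_{d_0}$. If $g\le k^2$ and $h\le n-d_0$, then the image of $K$ under any $(g,h)$-schedule contains a point $x$ with $a^Tx<k$.*

Proof: Let $K_j$ be the set obtained after $j$ rounds. Let $d_j$ be $d_0$ plus the number of semi-definite rounds among the first $j$; thus $d_j\le n$. For each set $S$ of size $d_j$ we define a number $D_j(S)$, starting with $D_0(S)=1$. If round $j$ is semi-definite, let
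$$D_j(S)=\Big(1-\frac k{d_j}\Big)\Big(1-\frac{12}k\Big)\min_{i\in S}D_{j-1}(S\setminus\{i\}).$$
Otherwise let
$$D_j(S)=\begin{cases}D_{j-1}(S)/100&\text{if }(S,D_{j-1}(S))\text{ is resonant,}\\[2pt] (1-2500/k)\,D_{j-1}(S)&\text{if it is not.}\end{cases}$$
We will show that
$$D_j(S)\ge k\eta_{d_j}.\tag{15}$$

Tracing the minimizers back from $S$, we obtain a chain $S_0\subseteq S_1\subseteq\dots\subseteq S_j=S$. It contains exactly one set of each size from $d_0$ to $d_j$, and $D_j(S)$ is the product of the factors incurred along it. We count the resonant steps.

Suppose that $(S_i,D_i(S_i))$ is resonant, with witness $\lambda$. The chain contains a set $T\subseteq S_i$ with $|T|>|S_i|/2$ whose size is $d_0$ times a power of 2. By (12), the number $\lambda$ satisfies (4) for $T$. There are at most $\log_2n$ choices of $T$. By Lemma 2.1, all witnesses along the chain therefore lie in at most $30\ln^2n$ intervals $[\mu,n\mu]$.

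A witness in $[\mu,n\mu]$ forces $1/(n^2\mu)\le D_i(S_i)\le n/\mu$. The numbers $D_i(S_i)$ decrease along the chain, and a resonant step divides them by 100. So each interval accounts for at most $\ln n$ resonant steps, and there are at most $30\ln^3n\le k$ such steps in all.

The total number of steps is at most $k^2+n\le2k^2$. Also
$$\prod_{d=d_0+1}^{d_j}\Big(1-\frac kd\Big)=\binom{d_0}k\Big/\binom{d_j}k\ \ge\ \Big(\frac{d_0}{e\,d_j}\Big)^k .$$
Consequently, as $C_0$ is large,
$$D_j(S)\ \ge\ 100^{-k}\Big(1-\frac{2500}k\Big)^{2k^2}\Big(\frac{d_0}{e\,d_j}\Big)^k\ \ge\ \Big(\frac{C_0}{100\,e^{10001}}\cdot\frac k{d_j}\Big)^k\ \ge\ 2^k\eta_{d_j}.$$
This proves (15).

For $|S|=d_0$, the point $z(S,1)$ has all coordinates at most $1/2$ and coordinate sum at least $1/2$. It therefore lies in $P(\emptyset)\subseteq K_0$. Every $K_j$ contains $V_{d_0}$, and hence all the sets $V_d$. By (15), Lemmas 3.3 and 3.4 apply in every round. It follows by induction that $K_j$ reaches depth $D_j(S)$ on every set $S$ of size $d_j$. The corresponding point $x$ satisfies $a^Tx\le k+\eta_{d_j}-k\eta_{d_j}<k$. □

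For a given $g$, we could now take $P(W)$ with $W=\{v:a^Tv\ge k\}$. The proposition uses only 0-1 points near the origin, however, so different values of $k$ can be handled at different corners of the same cube.

**Theorem 4.2** *There is an absolute constant $C$ with the following property. For every $n\ge2$ there is a set $W\subseteq\{0,1\}^n$ such that, for all $g$ and $h$, a $(g,h)$-schedule can solve $P(W)$ only if*
$$h\ \ge\ n-C\big(\sqrt g+\sqrt n\,\ln n\big).$$

Proof: By enlarging $C$ we may assume that $n\ge n_0$. Let $k_q=2^q\lceil\sqrt n\ln n\rceil$ for $q\ge0$, and let $L$ be the set of those $q$ with $C_0k_q\le n$. For each $q\in L$, choose a weight vector $a^q$ as in Section 3, with $k=k_q$. Choose also vertices $w^q$ of $Q_n$ at pairwise Hamming distance at least $n/3$. Since $|L|\le\log_2n$, independent random vertices have this property with high probability. Let $f_q$ be the flipping that takes $w^q$ to the origin, and put
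$$W=\{v\in\{0,1\}^n:\ (a^q)^Tf_q(v)\ge k_q\ \text{ for all }q\in L\}.$$

Given $g$, take the least $q\ge0$ with $k_q^2\ge g$. Then $k_q\le2(\sqrt g+\sqrt n\ln n)$, so it suffices to show that a solving schedule has $h>n-C_0k_q$. This is trivial if $q\notin L$. Otherwise we may flip coordinates and assume that $w^q$ is the origin. We use the notation of Section 3 with $k=k_q$ and $a=a^q$.

A point $v\in V_{d_0}$ has at most $k+1$ ones. For any other $q'\in L$, its Hamming distance from $w^{q'}$ is therefore at least $n/3-k-1\ge k_{q'}$. All weights are at least 1, so $v$ satisfies the inequality with index $q'$. Thus $V_{d_0}\subseteq W$. Clearly $P(\emptyset)\subseteq P(W)$, and $a^Tx\ge k$ is valid for the integer hull of $P(W)$. By Proposition 4.1, no $(g,h)$-schedule with $h\le n-C_0k$ solves $P(W)$. □

Together with Proposition 1.2, this determines the trade-off.

**Corollary 4.3** *As $n\to\infty$, we have $h(n,g)=n-\Theta(\sqrt g)$, uniformly for $n\ln^2n\le g\le n^2$.* □

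Cook and Dash combined the two procedures in the operator $N_*(K)=N_+(K)\cap K'$. For $r\ge1$, consider the stronger operator
$$\Gamma_r(K)=N_+(K^{(r)})\ \subseteq\ N_*(K).$$
Let $\rho(n,r)$ be the largest rank, with respect to $\Gamma_r$, of a rational polytope in $Q_n$. The next result shows how far $N_*$ can be strengthened in this way while its worst-case rank remains asymptotically equal to $n$.

**Corollary 4.4** *For $n\ge2$ and $1\le r\le n$,*
$$n-C\big(\sqrt{rn}+\sqrt n\ln n\big)\ \le\ \rho(n,r)\ \le\ n-\frac r{4\gamma}+2 .$$
*Hence, for any sequence $r=r(n)\ge1$, we have $\rho(n,r)=(1-o(1))n$ if and only if $r=o(n)$.*

Proof: The rank is at most $n$, and $h\le n$ rounds of $\Gamma_r$ form an $(rh,h)$-schedule. So the lower bound follows from Theorem 4.2.

For the upper bound let $j=\lceil r/(4\gamma)\rceil$. Then $\Gamma_r^j(P)\subseteq P^{(jr)}$ and $\sqrt{jr/\gamma}\ge r/(2\gamma)$. By Proposition 1.2, at most $n-r/(2\gamma)+1$ further rounds are needed. The last statement follows because $\rho(n,r)$ is non-increasing in $r$. □

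In Proposition 1.2 the Gomory-Chvátal rounds come first. If they come last, a quadratic number of them may fail to save even one semi-definite round.

**Theorem 4.5** *For every $n\ge n_0$ there is a rational polytope $P\subseteq Q_n$ such that $N_+^{n-1}(P)$ has Chvátal rank greater than $\lfloor n/C_0\rfloor^2$.*

Proof: Take $k=\lfloor n/C_0\rfloor$, let $W=\{v\in\{0,1\}^n:a^Tv\le k+2\eta_n\}$, and let $P=P(W)$. Cook and Dash (2001) show, in the proof of their Theorem 3.2, that the center of the cube belongs to $N_+^{n-1}(P(\emptyset))$. So $K=N_+^{n-1}(P)$ contains the center, as well as $V_n$. The point $z([n],-1)$ lies between $z([n],0)$ and the center, and hence $K$ reaches depth $-1$ on $[n]$.

Now use the recursion in the proof of Proposition 4.1 for $k^2$ Gomory-Chvátal rounds, with $S=[n]$ throughout and with initial depth $-1$. The same count shows that at most $k$ steps are resonant. Every depth $D$ that occurs is therefore negative and satisfies
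$$|D|\ \ge\ (100\,e^{5000})^{-k}\ \ge\ (2048/C_0)^k\ \ge\ k\eta_n .$$
So Lemma 3.4 applies in each round, and $K^{(k^2)}$ contains a point $x$ with $a^Tx\ge k+(k+1)\eta_n$. This point is not in $P_I$. □

Our bounds do not determine the trade-off when $g$ is much smaller than $n\ln^2n$. In that range they place the saving $n-h(n,g)$ between $\lfloor\sqrt{g/\gamma}\rfloor$ and $\min\{g,\,O(\sqrt n\ln n)\}$.
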